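# A Sharp Step-Size Threshold for Saddle Trapping in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) descends along the gradient taken at a perturbed weight, and it is known to stall at saddle points. Existing attraction theorems concern continuous-time models, and they either omit the normalization of the perturbation or assume a quadratic loss. We analyze the discrete, normalized algorithm near a nondegenerate saddle of an arbitrary smooth loss. Suppose the saddle has index one, negative eigenvalue $-\mu$ and largest eigenvalue $\Lambda$. For small radii $\rho$, we prove that trapping has a sharp threshold at the step size $\eta_c=2\mu/(\Lambda(\Lambda+\mu))$. Below it, a neighborhood of the saddle is trapped forever. Above it, apart from finitely many step sizes, almost every trajectory escapes. The trapping result holds for saddles of any index, and a random initialization is trapped with probability $\rho^{\kappa+o(1)}$, where $\kappa$ is the Kaplan–Yorke dimension of the saddle. Finally, the trap survives small gradient noise, and momentum can create a trap where plain SAM escapes.

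## 1. Introduction

Flat minima of the training loss often generalize well. SAM (Foret et al., 2021) looks for them by moving a distance $\rho$ along the normalized gradient and descending along the gradient found there. This changes the behavior at saddle points. Gradient descent avoids strict saddles from almost every initialization (Lee et al., 2016), whereas SAM has been observed to stall at them (Kaddour et al., 2022).

Kim et al. (2023) explained this for the flow $\dot w=-\nabla\ell(w+\tilde\rho\nabla\ell(w))$. Their main theorem states that an index-one saddle with negative eigenvalue $-\mu$ attracts the flow if $\tilde\rho>1/\mu$. They also remarked that normalized SAM should meet this condition easily, because its effective radius $\tilde\rho=\rho/\|\nabla\ell(w)\|$ is large near the saddle.

We determine when this remark is true for the algorithm itself. The iterates overshoot, so their gradient does not tend to zero, and the effective radius they can sustain is set by the step size. For example, take any smooth loss with a saddle whose Hessian is $\mathrm{diag}(-1,10)$, and let $\rho$ be small. The saddle traps an open set if $\eta<1/55$, and only a null set if $1/55<\eta<1/10$.

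Our contributions are the following.

- We prove that discrete, normalized SAM is trapped by saddles of any index when $\eta<\eta_c$, with an optimal trapping radius (Theorem 1).
- We prove the converse for index-one saddles: almost every trajectory escapes when $\eta>\eta_c$ (Theorem 2).
- We find the exact exponent of the trapping probability (Theorem 3).
- We show that small gradient noise does not remove the trap, and that momentum can widen the range of step sizes at which a trap exists (Corollary 1 and Theorem 4).

## 2. Background

Let $\ell:\mathbb R^n\to\mathbb R$ be $C^\infty$. SAM with step size $\eta>0$ and radius $\rho>0$ is

$$
w^p_t=w_t+\rho\frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|},\qquad w_{t+1}=w_t-\eta\nabla\ell(w_t^p), \tag{1}
$$

with $w_t^p=w_t$ when the gradient vanishes.

Let $w_*$ be a critical point whose Hessian $H$ has nonzero eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\lambda_1<0$. Its *index* is the number of negative eigenvalues. Put $\Lambda=\lambda_n$ and $\mu=\min\{|\lambda_i|:\lambda_i<0\}$. Throughout, we assume

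$$
-\tfrac13\le\eta\lambda_i<1\quad\text{for all } i. \tag{2}
$$

Define

$$
R_i=\frac{\eta\lambda_i^2}{2-\eta\lambda_i},\qquad R_*=\max_iR_i,\qquad \eta_c=\frac{2\mu}{\max_i\lambda_i(\lambda_i+\mu)}\in(0,\infty].
$$

Then $\eta<\eta_c$ if and only if $R_*<\mu$. For index one and $n\ge2$, we have $\eta_c=2\mu/(\Lambda(\Lambda+\mu))$.

Let $\Phi$ be the local inverse of $\nabla\ell$ with $\Phi(0)=w_*$. Let $U=\Phi(\{\|g\|<\varepsilon\})$, where $\varepsilon$ is sufficiently small in terms of $\ell$ and $\eta$ and does not depend on $\rho$. The *trapped set* is

$$
Z_\rho=\{w_0: w_t\in U\text{ for all }t\ge0\}.
$$

Constants, and the meaning of "sufficiently small $\rho$", may depend on $\ell$, $\eta$ and $\varepsilon$.

## 3. Related Work

Bartlett et al. (2023) and Wen et al. (2023) proved that (1) converges to a two-cycle on convex quadratics, and they studied its drift near minimizers. The gradient coordinates we use and the radii $\rho R_i$ appear in Bartlett et al. (2023). Long and Bartlett (2024) derived the corresponding edge of stability.

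For nonconvex losses, Si and Yun (2023) and Adly and Le (2026) showed that a constant radius can leave a gradient of order $\rho$. Park et al. (2025) constructed non-stationary attractors at large radii. Jacobsen and Arvanitidis (2025) linearized the SAM flow using an effective radius. These results do not decide whether (1) leaves a given saddle.

**Comparison to Kim et al. (2023) and Compagnoni et al. (2023).** These are the closest works. The first treats the unnormalized flow, as described above. The second treats the normalized flow on a quadratic and proves that it is attracted to the saddle from the region $\|\nabla\ell\|<\mu\rho$. Theorem 1 recovers this radius for the discrete algorithm and for general losses. Theorem 2 shows that the prediction of the flow fails beyond $\eta_c$, which can be far below $1/\Lambda$. To our knowledge, neither the threshold nor the trapping probability was known.

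Our proofs borrow several ideas. In the convex case, Arora et al. (2022) and Wen et al. (2023) track the leading component at the times when the gradient is small. We pull back null sets as in Lee et al. (2016). We also use chain transitivity (Conley, 1978; Hirsch et al., 2001) and the mixed boundary conditions of Shilnikov (1967). The main new ingredients are the inequalities for indefinite Hessians in Lemmas 1–3.

## 4. Main Results

We first prove trapping below the threshold (Section 4.1) and escape above it (Section 4.2). We then measure the trapped set (Section 4.3) and consider noise and momentum (Section 4.4).

### 4.1 Saddle Point Traps SAM below the Threshold

**Theorem 1 (Trapping).** *Let $w_*$ have any index, let $\eta<\eta_c$, and fix $R_*<R'<R<\mu$. There are $\rho_0>0$ and $t_0$ such that the following holds for all $\rho<\rho_0$. If $w_0\in U$ and $\|\nabla\ell(w_0)\|\le R\rho$, then $w_0\in Z_\rho$ and*

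$$
\|\nabla\ell(w_t)\|\le3R\rho\quad(t\ge0),\qquad \min\{\|\nabla\ell(w_t)\|,\|\nabla\ell(w_{t+1})\|\}\le R'\rho\quad(t\ge t_0).
$$

*Proof.* See Appendix A.3.

Neither end of the interval $(R_*,\mu)$ can be moved. On a quadratic, a trajectory that starts on an eigenvector of $-\mu$ with gradient norm above $\mu\rho$ diverges, and there is a two-cycle with gradient norm $R_*\rho$.

The ball $\|\nabla\ell\|\le R\rho$ need not be invariant. One step can reach a gradient norm above $\mu\rho$, where negative curvature repels. The proof shows that the following step always returns.

### 4.2 SAM Escapes Saddle Point above the Threshold

**Theorem 2 (Escape).** *Let $w_*$ have index one, let $\eta>\eta_c$, and suppose $R_i\ne\mu$ for all $i$. Then $Z_\rho$ has Lebesgue measure zero for all sufficiently small $\rho$.*

*Proof.* See Appendix A.4.

The condition $R_i\neq\mu$ excludes at most $n-1$ step sizes, one of which is $\eta_c$. For every other step size in the range (2), Theorems 1 and 2 give a complete answer at small radii:

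$$
\text{an index-one saddle traps a set of positive measure}\iff \eta\Lambda(\Lambda+\mu)<2\mu .
$$

To compare this with Kim et al. (2023), consider the unnormalized iteration with radius $\tilde\rho$. Its multipliers at $w_*$ are $1-\eta\lambda_i(1+\tilde\rho\lambda_i)$. They all lie in $(-1,1)$ exactly when $R_*<1/\tilde\rho<\mu$, and the second inequality is their condition. So, outside the excluded step sizes, normalized SAM is trapped at *every* small radius exactly when the unnormalized iteration is linearly stable at *some* radius.

### 4.3 Probability of Being Trapped

The ball in Theorem 1 has volume of order $\rho^n$, but it can collect trajectories from a much larger set. Let $\chi_i=\log(1-\eta\lambda_i)$, and let $j$ be the largest integer with $\chi_1+\dots+\chi_j\ge0$. Define

$$
\kappa=\min_{\tau\ge0}\sum_{i=1}^n(1+\tau\chi_i)_+=\begin{cases}j+\dfrac{\chi_1+\dots+\chi_j}{|\chi_{j+1}|},&j<n,\\ n,&j=n.\end{cases}
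$$

This is the dimension formula of Kaplan and Yorke (1979), applied to gradient descent at $w_*$.

**Theorem 3 (Trapping probability).** *Let $w_*$ have any index and let $\eta<\eta_c$. There are $c,C>0$ such that, for all sufficiently small $\rho$,*

$$
c\rho^\kappa\le\mathrm{vol}(Z_\rho)\le C\rho^\kappa\log(1/\rho).
$$

*If no partial sum $\chi_1+\dots+\chi_k$ vanishes, the logarithm can be removed.*

*Proof.* See Appendix A.5.

The same bounds hold for the probability of $Z_\rho$ under any initial density that is bounded above and below on $U$. For index one with $\mu\le\lambda_2$, we get $\kappa=1+\chi_1/|\chi_2|<2$ in every dimension.

For the double well, $\kappa=1$. This is consistent with the experiment of Kim et al. (2023, Appendix B), who report trapping frequencies $0.067$, $0.138$ and $0.277$ at $\rho=0.17$, $0.34$ and $0.68$.

### 4.4 Trapping under Noise and Momentum

**Corollary 1 (Gradient noise).** *There is $c>0$ such that Theorem 1 remains true when both gradients in (1) are evaluated with arbitrary errors of norm at most $c\rho$ at every step.*

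*Proof.* See Appendix A.3.

Thus sufficiently accurate mini-batch gradients never release the iterates. Next, consider momentum $\gamma\in[0,1)$:

$$
w_{t+1}=w_t-\eta\nabla\ell(w_t^p)+\gamma(w_t-w_{t-1}). \tag{3}
$$

**Theorem 4 (Momentum).** *Suppose $\Lambda$ is simple, $\Lambda\ge|\lambda_1|$, and $\eta<(1+\gamma)\eta_c$. For all sufficiently small $\rho$, iteration (3) has an exponentially attracting two-cycle within distance $O(\rho)$ of $w_*$.*

*Proof.* See Appendix A.6.

In the example of Section 1, SAM with $\eta=0.03$ escapes almost surely, but adding momentum $\gamma=0.9$ traps an open set of states $(w_t,w_{t-1})$. This deterministic effect works against the gain in diffusion that Kim et al. (2023) attribute to momentum.

## 5. Limitations and Future Work

Our results are local, require a nonsingular Hessian, and hold for radii below a bound that we have not made explicit. We prove escape only for index one, and we leave the step sizes with $R_i=\mu$ undecided. Corollary 1 does not cover noise much larger than $\rho$. Theorem 4 is only a sufficient condition, and it does not say that the cycle is reached from zero initial momentum.

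## 6. Conclusion

At small radii, the step size decides whether an index-one saddle traps normalized SAM, and the threshold is $2\mu/(\Lambda(\Lambda+\mu))$. Below the threshold, the radius controls how often trapping occurs, through a power law whose exponent is the Kaplan–Yorke dimension of the saddle.

## References

- Adly, S. and Le, B. K. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- Arora, S., Li, Z., and Panigrahi, A. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- Bartlett, P. L., Long, P. M., and Bousquet, O. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. JMLR, 2023.
- Compagnoni, E. M., Biggio, L., Orvieto, A., Proske, F. N., Kersting, H., and Lucchi, A. An SDE for modeling SAM: Theory and insights. ICML, 2023.
- Conley, C. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
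- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- Hirsch, M. W., Smith, H. L., and Zhao, X.-Q. Chain transitivity, attractivity, and strong repellors for semidynamical systems. J. Dynam. Differential Equations, 2001.
- Jacobsen, A. K. and Arvanitidis, G. Monge SAM: Robust reparameterization-invariant sharpness-aware minimization based on loss geometry. arXiv:2502.08448, 2025.
- Kaddour, J., Liu, L., Silva, R., and Kusner, M. When do flat minima optimizers work? NeurIPS, 2022.
- Kaplan, J. L. and Yorke, J. A. Chaotic behavior of multidimensional difference equations. Lecture Notes in Mathematics 730, 1979.
- Kim, H., Park, J., Choi, Y., and Lee, J. Stability analysis of sharpness-aware minimization. arXiv:2301.06308, 2023; ICML, 2026.
- Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
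- Long, P. M. and Bartlett, P. L. Sharpness-aware minimization and the edge of stability. JMLR, 2024.
- Park, C., Jang, U., Ryu, E. K., and Yang, I. Sharpness-aware minimization can hallucinate minimizers. arXiv:2509.21818, 2025.
- Shilnikov, L. P. On a Poincaré–Birkhoff problem. Math. USSR Sbornik, 1967.
- Si, D. and Yun, C. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.
- Wen, K., Ma, T., and Li, Z. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729; ICLR, 2023.

## Appendix A. Proofs

### A.1 Rescaling

Choose orthonormal coordinates in which $H$ is diagonal, and write $|\cdot|$ for the Euclidean norm. Put

$$
a_i=1-\eta\lambda_i\in(0,\tfrac43],\qquad b_i=\eta\lambda_i^2,\qquad m_i(r)=a_i-b_i/r,
$$

and let $A=\mathrm{diag}(a_i)$ and $B=\mathrm{diag}(b_i)$. Each $m_i$ is increasing and satisfies $m_i(R_i)=-1$. If $\lambda_i>0$, then $m_i<a_i<1$. If $\lambda_i<0$, then $m_i(|\lambda_i|)=1$. For an eigenvalue $\lambda$ we also write $a_\lambda,b_\lambda,R_\lambda$, and we denote its eigenspace by $E_\lambda$.

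We use the coordinates $v=\nabla\ell(w)/\rho$, with $r=|v|$ and $u=v/r$. Then $U$ is the ball $|v|<N$, where $N=\varepsilon/\rho$. The map

$$
G(g,z)=\nabla\ell\big(\Phi(g)-\eta\nabla\ell(\Phi(g)+z)\big)
$$

is smooth, vanishes at the origin, and has linear part $Ag-Bz$. So (1) becomes

$$
F(v)=\rho^{-1}G(\rho v,\rho u)=Av-Bu+\mathcal E_\rho(v,u). \tag{4}
$$

For $|v|\le2N$ and $|u|\le1$, we have $|\mathcal E_\rho|\le C\rho(1+|v|)^2$ and $\|D\mathcal E_\rho\|\le C\rho(1+|v|)$. On bounded sets, $\mathcal E_\rho\to0$ with all derivatives as $\rho\to0$.

**The outer region.** Let $M$ be a large constant. Choose a smooth cutoff $\zeta\in[0,1]$ that equals one on $M\le|v|\le N$, is supported in $M/2\le|v|\le2N$, and satisfies $|\nabla\zeta|\le C/|v|$. Define $h(v)=\zeta(v)(F(v)-Av)$ and $\tilde F=A+h$. Then

$$
|h(v)|\le\omega(v)|v|,\qquad\|Dh(v)\|\le\omega(v),\qquad \omega(v)=C\big(|v|^{-1}+\rho|v|\big)\mathbf 1_{\{M/2\le|v|\le2N\}}.
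$$

Taking $M$ large and $\varepsilon$ small makes $\sup\omega$ as small as we wish.

Let $v^{\rm un}$ and $v^{\rm st}$ be the components of $v$ with $\lambda_i<0$ and $\lambda_i>0$, respectively, and put $\|v\|_*=\max(|v^{\rm un}|,|v^{\rm st}|)$. Since $\sup\omega$ is small, $\tilde F$ preserves the cone $|v^{\rm st}|\le|v^{\rm un}|$. For a fixed $q<1$, it expands $\|\cdot\|_*$ by at least $1/q$ in this cone, and $\|\tilde Fv\|_*\le q\|v\|_*$ whenever $\tilde Fv$ is outside the cone. This gives the following property.

**(O)** Along an $\tilde F$-orbit, $\|v_t\|_*$ first decreases geometrically and then, after at most one further step, increases geometrically. Either phase may be absent.

Summing geometric series, we obtain along every $\tilde F$-orbit

$$
\sum_t\omega(v_t)\le C(M^{-1}+\varepsilon). \tag{5}
$$

By (O), every trapped $F$-orbit enters the ball $|v|<M$. A trapped orbit also cannot be in the cone while $\|v\|_*\ge M$, since it would then leave $U$. Hence $\|v_{t+1}\|_*\le\max(M,q\|v_t\|_*)$ whenever $\|v_t\|_*\ge M$. It follows that every trapped orbit eventually stays in a ball $|v|\le M_1$, where $M_1$ does not depend on $\rho$.

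### A.2 Three Lemmas on the Limit Dynamics

A *model orbit* is a sequence of states $(r_t,u_t)\in[0,\infty)\times S^{n-1}$ such that $v_t=r_tu_t$ satisfies $v_{t+1}=(r_tA-B)u_t$. We allow any unit vector $u_t$ when $r_t=0$, so that this relation is closed under limits.

Fix a *level* $R>0$ and set

$$
c_i=m_i(R),\qquad e_t=r_t/R-1,\qquad K_{t,i}=c_i+a_ie_t,\qquad\langle\varphi\rangle_t=\sum_i\varphi_iu_{t,i}^2 .
$$

We omit the index $i$ in coordinatewise expressions. The recursion reads $(1+e_{t+1})u_{t+1}=K_tu_t$, so

$$
(1+e_{t+1})^2\langle\varphi\rangle_{t+1}=\langle K_t^2\varphi\rangle_t . \tag{6}
$$

If $e_{t+1}>-1$, then $\langle\cdot\rangle_{t+1}$ is supported on $K_t\ne0$. In that case (6) and Jensen's inequality give

$$
\langle K_t^{-2}\rangle_{t+1}\le(1+e_{t+1})^{-2},\qquad\langle|K_t|\rangle_{t+1}\ge1+e_{t+1}. \tag{7}
$$

Coordinates $i\ge2$ on which $u_t$ vanishes for all $t$ may be discarded. We consider two settings for the remaining coordinates.

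- **(S)** $|c_i|\le1$ for all $i$.
- **(W)** The index is one, $R>\mu$, and $R\ge R_i$ for all $i$. Then $1<c_1<a_1\le4/3$, while $a_i<1$ and $|c_i|\le1$ for $i\ge2$.

**Lemma 1.** *Suppose $e_0\le0<e_1$.*

*(a) In setting (S), $e_2<0$.*

*(b) In setting (W), $e_2\ge0$ implies $\langle c^2\rangle_2>1$.*

*Proof.* Write $d=-e_0\in[0,1]$, $e=e_1$ and $p=1+e$, so that $K_0=c-ad$ and $K_1=c+ae$. On the coordinates with $K_0\neq0$, define

$$
\Gamma=d(K_1^2-1)+e\,(p-p^3K_0^{-2}).
$$

By (6) and (7),

$$
\langle\Gamma\rangle_1\ge d\big((1+e_2)^2-1\big). \tag{8}
$$

Call a sign $s\in\{\pm1\}$ *admissible* for a coordinate if $k=sK_0/p\ge-1/2$. For such a sign, $(k-1)^2(2k+1)\ge0$, which is equivalent to $p-p^3K_0^{-2}\le2(sK_0-p)$. With $\sigma=sc-1$, expanding gives

$$
\Gamma\le d(c^2-1)+2e\sigma(1+sad)-(2-da^2)e^2 . \tag{9}
$$

(a) By (8), it suffices to show $\Gamma<0$. The last term of (9) is at most $-2e^2/9$. If $s=1$ is admissible, the other two terms are nonpositive.

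Otherwise $c<ad-p/2$, so $1-c>1/6+e/2$, and $s=-1$ is admissible. Since $ad-1\le d/3$, the first two terms of (9) equal

$$
(1+c)\big[2e(ad-1)-d(1-c)\big]\le d(1+c)\frac{e-1}6\le\frac{(e-1)_+}3<\frac{2e^2}9 .
$$

(b) Put $z=K_1/p$. By (6) and (8), it suffices to show $\Gamma<(d+e)z^2(c^2-1)$. In view of (9) and $c^2-1=2\sigma+\sigma^2$, this follows from $X<Y$, where

$$
X=2sade\sigma-e\sigma^2-(2-da^2)e^2,\qquad Y=(d+e)(z^2-1)(c^2-1).
$$

We use $(d+e)/p\ge d$ and distinguish three cases.

*Case I: $i=1$.* The sign $s=1$ is admissible because $K_0\ge c-a>-1/3$. Here $\sigma>0$ and $z-1=(\sigma+(a-1)e)/p>0$. Thus $Y\ge4d\sigma(\sigma+(a-1)e)$, and

$$
Y-X\ge d\big[4\sigma^2-2(2-a)\sigma e+(2-a^2)e^2\big]+e\sigma^2 .
$$

The bracket is nonnegative because $(2-a)^2\le4(2-a^2)$ for $1\le a\le4/3$.

*Case II: $i\ge2$, and $c\le0$ or $c\ge(1-e)/2$.* Take $s=-1$ if $c\le0$, and $s=1$ otherwise. This sign is admissible, and $\sigma=|c|-1$. We have $1-|z|\ge|\sigma|/p$ and $1-c^2\ge|\sigma|$, so $Y\ge d\sigma^2$. Since $2ae|\sigma|\le\sigma^2+a^2e^2$,

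$$
X\le d\sigma^2-2(1-da^2)e^2<d\sigma^2.
$$

*Case III: $i\ge2$ and $0<c<(1-e)/2$.* Here $e<1$, $0<z<1/2$, and $s=-1$ is admissible. Therefore

$$
X<e(1+c)(2d-1-c)\le de(1-c^2)\le\tfrac34(d+e)(1-c^2)\le Y.\qquad\square
$$

If $|c_i|<1$ for all $i$, then $r_1=R$ implies $r_2<R$. Together with Lemma 1(a), this gives

$$
\max_i|c_i|<1\ \text{ and }\ r_0\le R\quad\Longrightarrow\quad\min(r_1,r_2)<R. \tag{10}
$$

**Lemma 2.** *Assume (W).*

*(a) If $e_1\ge e_0>-1$ and $K_{0,1}\ge0$, then $e_2\ge e_0$.*

*(b) If $0<e_0\le1$, $e_1>0$ and $\langle c^2\rangle_1\ge1$, then $e_2>0$.*

*Proof.* (a) In every coordinate, $|K_1|\ge|K_0|-(e_1-e_0)$. By (6) and (7), $1+e_2\ge\langle|K_1|\rangle_1\ge1+e_0$.

(b) By (a), we may assume $\theta=e_1/e_0\in(0,1)$. Then

$$
K_1^2=(1-\theta)c^2+\theta K_0^2-\theta(1-\theta)(K_0-c)^2\ge(1-\theta)c^2+\theta\big[K_0^2-(K_0-c)^2\big].
$$

We claim that, when $K_0\neq0$,

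$$
(K_0-c)^2\le(K_0-K_0^{-1})^2-e_0(c^2-1).
$$

Note that $|K_0-K_0^{-1}|\ge\big||K_0|-1\big|$. If $K_0<0$, then $-1\le c<K_0<0$, and the claim follows. If $K_0>0$, it follows from the identity

$$
(K_0-1)^2-(K_0-c)^2-e_0(c^2-1)=(1-e_0)(c-1)^2+2e_0(a-1)(c-1),
$$

whose right side is nonnegative in setting (W).

The claim and (7) give

$$
\langle K_0^2-(K_0-c)^2\rangle_1\ge2-\langle K_0^{-2}\rangle_1+e_0\langle c^2-1\rangle_1>1 .
$$

Hence $(1+e_2)^2=\langle K_1^2\rangle_1>1$. $\square$

In a bounded model orbit of index one, $|v_{t,1}|\le\mu$ for all $t$. Otherwise this coordinate would grow by a factor of at least $m_1(|v_{t,1}|)>1$ at every later step.

**Lemma 3.** *Assume (W) with $R=\max_iR_i$. Every bounded model orbit indexed by $t\in\mathbb Z$ satisfies, for all $t$,*

$$
\min(e_t,e_{t+1})\le0,\qquad\text{and}\qquad e_t\le0\ \Longrightarrow\ e_{t+1}\le-e_t. \tag{11}
$$

*Proof.* Write $y_t=v_{t,1}$, and let $P_t$ be the norm of the other coordinates of $v_t$.

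*First assertion.* Suppose that a maximal interval $J$ of times with $e_t>0$ has at least two elements. At each step from a time in $J$, $|y_t|$ is multiplied by at least $c_1>1$, and no other $|v_{t,i}|$ increases. So

$$
f_t=\sum_i(c_i^2-1)v_{t,i}^2
$$

is nondecreasing on $J$. We show that $f_t>0$ and $e_{t-1}\le1$ whenever $t-1,t\in J$.

Suppose $J$ has a first element, which we take to be $1$. Lemma 1(b) gives $f_2>0$, and $|K_0|\le2$ gives $e_1\le1$. For $i\ge2$, either $c\ge0$, $|K_0|\le1$ and $|K_1|\le2$, or $c<0$, $|K_0|\le2$ and $|K_1|\le1$. Thus $P_2\le2R/(1+e_1)$. Also $P_2\le P_1\le R(1+e_1)$, so $P_2^2\le2R^2$. For $t\ge2$ in $J$ we get $r_t^2\le2R^2+\mu^2<3R^2$, and hence $e_t<1$.

Suppose instead that $J$ has no first element. The coordinates $i\ge2$ with $R_i<R$ contract by a fixed factor along $J$, so they vanish on $J$ by boundedness. The other coordinates $i\ge2$ share one eigenvalue $\lambda$. As $t\to-\infty$, we have $y_t\to0$, and $P_t$ increases to a finite limit, which is positive because $r_t>R$. Hence $|m_\lambda(r_t)|\to1$, which forces $r_t\to R$. So $P_t\le R<r_t$ on $J$. It follows that $f_t=(c_1^2-1)y_t^2>0$ and $r_t^2<2R^2$.

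In both cases, Lemma 2(b) shows that $J$ has no last element. Since $f_t>0$ implies $y_t\ne0$, the orbit is unbounded. This is a contradiction.

*Second assertion.* Suppose $e_0=-d\le0$ and $e_1>d$. Put $\varphi=K_0^2-(1+d)^2$. Then $\langle\varphi\rangle_0>0$, while $\varphi_i\le0$ for $i\ge2$. Since $K_{0,1}>-1/3$, we conclude that $K_{0,1}>1+d$ and $u_{0,1}\neq0$. In particular $d<1$, because $c_1<a_1$.

We prove by induction that $e_t\ge-d$ and $\langle\varphi\rangle_t>0$ for all $t\ge0$. Suppose this holds up to time $t$. Then $K_{t,1}\ge|K_{t,i}|$ for every $i\ge2$: compare both sides with $1+d$ if $e_t\le0$, and with $1+e_t$ otherwise. Hence $\langle K_t^2\varphi\rangle_t\ge K_{t,1}^2\langle\varphi\rangle_t>0$, and (6) gives $\langle\varphi\rangle_{t+1}>0$.

If $e_t\le0$, we use $|K_0|\le|K_t|+e_t+d$ and the triangle inequality to get

$$
1+e_{t+1}\ge\langle K_0^2\rangle_t^{1/2}-(e_t+d)>1-e_t\ge1 .
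$$

If $e_t>0$, then $t\ge1$, and $e_{t-1}\le0$ by the first assertion. Lemma 2(a) then gives $e_{t+1}\ge e_{t-1}\ge-d$. This completes the induction.

Now $y_0\ne0$ and $m_1(r_t)\ge m_1(r_0)=K_{0,1}/(1-d)>1$ for all $t\ge0$. This contradicts boundedness. $\square$

### A.3 Proof of Theorem 1 and Corollary 1

Consider any sequence with $r_0\le R$ that satisfies

$$
|v_{t+1}-Av_t+Bu_t|\le\alpha\quad\text{whenever } r_t\le3R,
$$

where $u_t=0$ if $v_t=0$. On the interval $[R',R]$ we have $\max_i|m_i|\le q_1$ for some $q_1<1$. For sufficiently small $\alpha$, the following three statements hold.

1. If $r_t\le R$, then $r_{t+1}\le\max(R,\max_ib_i)+\alpha\le7R/3+\alpha<3R$. Here we used $b_i=(1+a_i)R_i$.
2. If $S\in\{R',R\}$ and $r_t\le S$, then $\min(r_{t+1},r_{t+2})\le S$. This is clear if $v_t=0$. Otherwise, counterexamples with $\alpha\to0$ would have a subsequence converging to three consecutive states of a model orbit that violate (10) at level $S$.
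3. If $R'\le r_t\le R$, then $r_{t+1}\le q_1r_t+\alpha\le\frac{1+q_1}2r_t$.

By 1 and 2, $r_t\le7R/3+\alpha$ for all $t$. By 3, the sequence reaches $r_t\le R'$ in a bounded number of steps. By 2, $\min(r_t,r_{t+1})\le R'$ from then on. Equation (4) shows that SAM is such a sequence when $\rho$ is small, which proves Theorem 1.

For Corollary 1, let $\xi_t$ be the error in the ascent gradient, and put $\hat v_t=v_t+\xi_t/\rho$. The perturbation direction is $\hat v_t/|\hat v_t|$, so $(\hat v_t)$ satisfies the displayed inequality with $\alpha=O(c+\rho)$. Apply the argument above with $R$ slightly increased and $R'$ slightly decreased, and use $|\hat v_t-v_t|\le c$. $\square$

### A.4 Proof of Theorem 2

We show that trapped orbits end up near one of finitely many sets, and that each of these retains only a null set. Let $E_0$ be the sum of the eigenspaces with $|\lambda|\le\mu$. The sets of states are

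$$
\begin{aligned}
S_\lambda&=\{r=R_\lambda,\ u\in E_\lambda\}\quad\text{for each eigenvalue }\lambda>\mu,\\
S_\pm&=\{r=\mu,\ u=(\pm1,0,\dots,0)\},\\
S_0&=\{r\le b_1,\ u\in E_0\}.
\end{aligned}\tag{12}
$$

Let $\mathsf T$ be the shift on the compact metrizable space $\mathcal Y=([0,M_1]\times S^{n-1})^{\mathbb Z}$. A nonempty compact set $\Omega$ with $\mathsf T\Omega=\Omega$ is *chain transitive* if any two of its points are joined by arbitrarily fine pseudo-orbits inside $\Omega$. We use two standard facts about continuous maps of compact metric spaces (Hirsch et al., 2001): $\omega$-limit sets are chain transitive, and so are Hausdorff limits of chain transitive sets.

A chain transitive set $\Omega$ has the following property.

**(P)** Suppose $\mathcal N\subset\Omega$ is closed, $\mathsf T\mathcal N\subset\mathcal N$, and every point of $\mathcal N$ has a forward iterate in the relative interior of $\mathcal N$. Then $\mathcal N$ is empty or equals $\Omega$.

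Indeed, $\mathsf T$ is a homeomorphism, so compactness gives a $k$ with $\mathsf T^k\mathcal N\subset\mathrm{int}\,\mathcal N$. Fine pseudo-orbits starting in $\mathcal N$ then return to it every $k$ steps, and stay arbitrarily close to it in between.

**Lemma 4.** *Under the hypotheses of Theorem 2, let $\Omega\subset\mathcal Y$ be a chain transitive set of model orbits. Then all states occurring in $\Omega$ lie in a single one of the sets (12).*

*Proof.* Let $\lambda$ be the largest eigenvalue such that some $v_t$ occurring in $\Omega$ has a nonzero component in $E_\lambda$. The components of $u_t$ for larger eigenvalues vanish too, since $v_{t+1}=-Bu_t$ when $r_t=0$. Discard these coordinates, and let $\bar R$ be the largest remaining $R_i$. If $\lambda>\mu$, then $\bar R=R_\lambda$. If $\lambda\le\mu$, then $\bar R<b_1<\mu$. By hypothesis, $\bar R\ne\mu$.

*Step 1: either the lemma holds, or $\lambda>\mu$ and (11) holds at level $\bar R$.*

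If $\bar R>\mu$, this is Lemma 3. So suppose $\bar R<\mu$. For each $R\in(\bar R,\mu)$, (10) and (P) show that $\{\min(r_0,r_1)\le R\}$ is empty or all of $\Omega$.

If it is empty for some $R$, then $r_t>R$ always. The coordinates $i\ge2$ then contract by a fixed factor, so they vanish. Thus $R<|v_{t,1}|=r_t\le\mu$. A value below $\mu$ would decay geometrically, so $v_t\equiv\pm(\mu,0,\dots,0)$. By (P), only one sign occurs, and the states lie in $S_+$ or $S_-$.

Otherwise $\min(r_t,r_{t+1})\le\bar R$ always. If $\lambda\le\mu$, then $r_t\le\bar R$ implies $r_{t+1}\le\max_i|a_ir_t-b_i|\le b_1$, so the states lie in $S_0$. If $\lambda>\mu$, the remaining coordinates have $a_i\ge a_\lambda$ and $b_i\le b_\lambda$. At level $\bar R$, the condition $e_t=-d\le0$ then implies $-1-a_\lambda d\le K_{t,i}\le1$. Hence $e_{t+1}\le d$, and (11) holds.

*Step 2: in the remaining case, the states lie in $S_\lambda$.*

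Work at level $R=R_\lambda$ and write $a=a_\lambda<1$. Let $x_t$ and $\nu_t$ be the norms of the $E_\lambda$-components of $v_t$ and $u_t$. Call a time $t$ *low* if $e_t=-d\le0$. At a low time,

$$
x_t=R(1-d)\nu_t,\qquad x_{t+1}=R(1+ad)\nu_t .
$$

If $t+1$ is not low, then $t+2$ is low and $e_{t+1}\le d$, by (11). In that case

$$
x_{t+2}=x_{t+1}\frac{1-ae_{t+1}}{1+e_{t+1}}\ge R\nu_t\frac{1-a^2d^2}{1+d}\ge x_t .
$$

So $x$ is nondecreasing from one low time to the next, and it increases strictly unless $d\nu_t=0$.

The continuous function $V_t=\min(x_t,x_{t+1})$ equals $x$ at the first low time $\ge t$. It is therefore nondecreasing. Suppose it is a positive constant along a forward orbit. Then $d=0$ at the low times, and (11) gives $e_t=0$ from the first low time $s$ onward. Thus

$$
\sum_ic_i^{2k}v_{s,i}^2=R^2\quad\text{for all }k\ge0 .
$$

Since $R\neq\mu$, we have $|c_i|=1$ only on $E_\lambda$. Letting $k\to\infty$ shows that $x_s=R$, so the constant is $R$.

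Consequently, (P) applies to $\{V_0\ge\beta\}$ for every $\beta>0$ with $\beta\ne R$. So $V_0$ is constant on $\Omega$. If it were zero, then $\nu_t$ would vanish at all low times and $x_t$ would vanish at all times, contrary to the choice of $\lambda$. Hence $V_0\equiv R$, and the preceding paragraph puts all states in $S_\lambda$. $\square$

**Lemma 5.** *Under the hypotheses of Theorem 2, let $S$ be one of the sets (12). For sufficiently small $\alpha$ and $\rho$, the points whose forward $F$-orbit avoids $0$ and has all its states within distance $\alpha$ of $S$ form a null set.*

*Proof.* We construct an orthogonal splitting $E^+\oplus E^-$ with $E^+\ne0$ and the following property. If the difference $\delta$ of two such orbits is in the cone $|\delta^-|\le|\delta^+|$, then it stays in the cone and $|\delta^+|$ grows geometrically. Since the orbits are bounded, the set in question meets each translate of $E^+$ at most once. It is Borel, so it is null by Fubini's theorem.

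*The sets $S_\lambda$ and $S_\pm$.* The derivative of $Av-Bu$ is $L=A-B(I-uu^\top)/r$. On $S_\lambda$, it is $\mathrm{diag}(m_i(R_\lambda))$ on $E_\lambda^\perp$, and it is symmetric with eigenvalues in $\{a_\lambda,-1\}$ on $E_\lambda$. On $S_\pm$, it is $\mathrm{diag}(a_1,m_2(\mu),\dots,m_n(\mu))$.

Let $E^+$ be spanned by the coordinates whose multiplier has modulus greater than one. For $S_\lambda$ with $\lambda<\Lambda$, it contains $E_\Lambda$. For $S_\Lambda$ it contains the first axis, because $R_\Lambda>\mu$. For $S_\pm$ it also contains the first axis. Thus $L$ expands $E^+$ uniformly and has norm at most one on $E^-$.

The $E^+$-component of $v$ is constant on $S$, so a difference in the cone has size $O(\alpha)$. By the mean value theorem, the next difference is $\delta'=L\delta+O((\alpha+\rho)|\delta|)$, with $L$ evaluated at a point of $S$. This gives the cone property.

*The set $S_0$.* Here $F$ is singular, so we compare two points $v=ru$ and $\tilde v=\tilde r\tilde u$ directly. Put

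$$
\delta=v-\tilde v,\qquad\bar r=\frac{r+\tilde r}2,\qquad\bar u=\frac{u+\tilde u}2,\qquad\hat u=\frac{v+\tilde v}{r+\tilde r}.
$$

Then $r-\tilde r=\hat u^\top\delta$, and

$$
\bar r(u-\tilde u)=\delta-(\hat u^\top\delta)\,\bar u .
$$

Both $\bar u$ and $\hat u$ have norm at most one and lie within $\alpha$ of $E_0$. So, up to errors $O((\alpha+\rho)|\delta|/\bar r)$, equation (4) gives

$$
\delta_i'=m_i(\bar r)\delta_i\quad(\lambda_i>\mu),\qquad|\delta'_{E_0}|\le(a_1+2b_1/\bar r)\,|\delta_{E_0}| .
$$

Take $E^+=E_\Lambda$, on which the multiplier is $-L_+$ with $L_+=b_n/\bar r-a_n$. The inequalities $\eta_c<\eta\le1/(3\mu)$ imply $\Lambda>2\mu$. Hence $b_n>4b_1$ and $a_1+a_n<2$. Since $\bar r\le b_1+\alpha$,

$$
\bar r\,(L_+-a_1-2b_1/\bar r)\ge b_n-4b_1-2\alpha .
$$

For $\mu<\lambda_i<\Lambda$, we have $m_i(\bar r)<1$ and $-m_i(\bar r)\le L_+-(b_n-b_i)/\bar r$.

So there is a fixed $g>0$ such that $L_+-g/\bar r$ is at least one and bounds all the factors on $E^-$. For small $\alpha$ and $\rho$, and for $\delta$ in the cone, we obtain

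$$
|\delta'^+|\ge\Big(L_+-\frac g{2\bar r}\Big)|\delta^+|\ge|\delta'^-| .
$$

The growth factor is at least $1+g/(2(b_1+\alpha))$. $\square$

*Proof of Theorem 2.* We first show that preimages of null sets under $F$ are null. For $M\le|v|<N$, the derivative $DF=A+Dh$ is invertible. For $0<r\le M$,

$$
r^n\det DF(ru)=\det\big[r(A+\partial_v\mathcal E_\rho)+(-B+\partial_u\mathcal E_\rho)(I-uu^\top)\big].
$$

As $\rho\to0$, the $n$-th derivative of the right side in $r$ tends uniformly to $n!\det A\ne0$. By Rolle's theorem, $\det DF$ has at most $n$ zeros on each ray. So $F$ is a local diffeomorphism outside a closed null set, and the claim follows. In particular, we may ignore the orbits that hit $0$.

Fix $\alpha$ as in Lemma 5. We claim that, for small $\rho$, every remaining trapped orbit eventually stays within $\alpha$ of a single set in (12). Otherwise, take counterexamples with $\rho_k\to0$. By Section A.1, a tail of the $k$-th orbit lies in $r\le M_1$. Extend this tail arbitrarily to negative times, and let $\Omega_k\subset\mathcal Y$ be its $\omega$-limit set under $\mathsf T$.

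Along a subsequence, $\Omega_k$ converges in the Hausdorff metric to a chain transitive set $\Omega$. By (4), $\Omega$ consists of model orbits. By Lemma 4, its states lie in one set $S$ from (12). For large $k$, the states of $\Omega_k$ are within $\alpha/2$ of $S$, so the $k$-th orbit eventually stays within $\alpha$ of $S$. This is a contradiction.

Therefore $Z_\rho$ is contained in a countable union of iterated preimages of null sets. $\square$

### A.5 Proof of Theorem 3

We work in the coordinates $v$. Volumes in $w$ are comparable to $\rho^n$ times volumes in $v$. Put

$$
\mathcal V_T=\prod_i\min(N,a_i^{-T}).
$$

**A volume estimate.** For $T\ge1$, let $\beta=N^{-1/T}<1$ and $\mathcal I=\{i:a_i\ge\beta\}$. Let $P$ be the projection on the coordinates in $\mathcal I$, and let $Q=I-P$. For $\tilde F$-orbits, define

$$
\Psi(v_0)=(Pv_T,Qv_0),\qquad D_s(T)=\{v_0:|Pv_T|\le s,\ |Qv_0|\le sN\}.
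$$

The distinct values of $a_i$ are separated by a fixed gap, and $\sup\omega$ is small. So the cone $|Q\delta|\le|P\delta|$ is preserved, both for tangent vectors and for differences of orbits. In this cone, $|P\delta_{t+1}|\ge(a_n/2)|P\delta_t|$.

For fixed $Qv_0$, the map $Pv_0\mapsto Pv_T$ is therefore an injective, proper local diffeomorphism. Hence $\Psi$ is a diffeomorphism of $\mathbb R^n$. Tangent vectors that start in the range of $P$ satisfy $P\delta_{t+1}=(A+O(\omega(v_t)))P\delta_t$. By (5), $|\det D\Psi|\asymp\prod_{i\in\mathcal I}a_i^T$, uniformly in $T$ and $\rho$. Consequently,

$$
\mathrm{vol}\,D_s(T)\asymp s^n\mathcal V_T . \tag{13}
$$

**Upper bound.** A trapped orbit has a first time $T$ with $|v_T|<M$, and it is an $\tilde F$-orbit until then. So either $|v_0|<M$, or $v_0\in D_M(T)$ for some $T\ge1$. The trapped set thus has volume at most $C\sum_{T\ge0}\mathcal V_T$.

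**Lower bound.** We show that $D_s(T)$ is trapped for a small constant $s$ and every $T\ge1$. Let $v_0\in D_s(T)$, and put $X=\max_{t\le T}\beta^{-t}|v_t|$ along its $\tilde F$-orbit. Variation of constants gives

$$
Qv_t=A^tQv_0+\sum_{k<t}A^{t-1-k}Qh(v_k),\qquad Pv_t=A^{t-T}Pv_T-\sum_{t\le k<T}A^{t-1-k}Ph(v_k).
$$

By (5), with $M$ large and $\varepsilon$ small,

$$
X\le2sN+2a_n^{-1}X\sum_k\omega(v_k)\le2sN+X/2 .
$$

So $|v_t|\le4sN<N$ for $t\le T$, and $|v_T|\le4s<M$.

Let $t_1\le T$ be the first time with $|v_{t_1}|<M$. Up to $t_1$, the orbit is a true SAM orbit. By (O), $|v_t|\le2M$ for $t_1\le t\le T$. At these times,

$$
v_{t+1,i}=\big(a_i-\zeta(v_t)b_i/|v_t|\big)v_{t,i}+O(\rho),\qquad \zeta(v_t)/|v_t|\le2/M .
$$

For $\lambda_i<0$ the factor exceeds a fixed number greater than one. Iterating backward from $T$ gives $|v_{t_1}^{\rm un}|\le s+O(\rho)$.

Now fix $R\in(R_*,\mu)$ and follow the true orbit from time $t_1$. While $R<|v_t|\le2M$, equation (4) gives

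$$
|v_{t+1}^{\rm st}|\le q_2|v_t^{\rm st}|+O(\rho),\qquad|v_{t+1}^{\rm un}|\le\tfrac43|v_t^{\rm un}|+O(\rho),
$$

with a fixed $q_2<1$. Choose $k$ with $q_2^kM<R/2$, and then $s$ with $(4/3)^ks<R/4$. For small $\rho$, the orbit reaches $|v|\le R$ within $k$ steps, and it is trapped by Theorem 1. By (13), the trapped set has volume at least $c\max_{T\ge1}\mathcal V_T$.

**The exponent.** Let $\psi(\tau)=\sum_i(1+\tau\chi_i)_+$. Then

$$
\mathcal V_T=N^{\,n-\psi(T/\log N)}.
$$

The function $\psi$ is convex and piecewise linear, tends to infinity, and has minimum $\kappa$. Its slopes are partial sums $\chi_1+\dots+\chi_k$.

Changing $T$ by at most one changes $\mathcal V_T$ by a bounded factor, so $\max_{T\ge1}\mathcal V_T\asymp N^{n-\kappa}$. The terms $\mathcal V_T$ decay geometrically away from the interval on which $\psi(T/\log N)=\kappa$. This interval has length $O(\log N)$, and it is a single point if no partial sum vanishes. Multiplying by $\rho^n$ and using $N=\varepsilon/\rho$ completes the proof. $\square$

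### A.6 Proof of Theorem 4

Put $z=(w-w_*)/\rho$. Away from $z=0$, iteration (3) extends smoothly to $\rho=0$, where it reads

$$
z_{t+1}=z_t-\eta H\Big(z_t+\frac{Hz_t}{|Hz_t|}\Big)+\gamma(z_t-z_{t-1}).
$$

Since $\Lambda\ge|\lambda_1|$, the hypothesis on $\eta$ says that $\eta\Lambda(1+\Lambda/\mu)<2(1+\gamma)$. So there is an $R\in(0,\mu)$ with

$$
\eta\Lambda(1+\Lambda/R)=2(1+\gamma).
$$

Substitution shows that $z_t=(-1)^t(0,\dots,0,R/\Lambda)$ is a two-cycle.

The linearization is the same at both points of the cycle and splits by coordinates. Its characteristic polynomials are $x^2-(1+\gamma-k_i)x+\gamma$, where

$$
k_n=\eta\Lambda,\qquad k_i=\eta\lambda_i(1+\lambda_i/R)\quad(i<n).
$$

Both roots lie in the open unit disk exactly when $0<k_i<2(1+\gamma)$. The lower bound holds because $R<\mu$. The upper bound follows from the definition of $R$, since $\lambda_i<\Lambda$ and $\lambda_i^2\le\Lambda^2$ for $i<n$.

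By the implicit function theorem applied to the second iterate, the cycle persists and remains exponentially attracting for small $\rho$. $\square$
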